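# Regularized Least Squares in Sobolev Spaces Beyond the Donsker Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression over balls of the Sobolev space $H^{s,p}(\mathbb T^d)$ in the range $d/p<s<d/2$. Here the estimator is well defined, but the entropy integral diverges and the classical risk bound $n^{-s/d}$ misses the minimax rate. We determine the worst-case risk, up to constants, as a function of the constraint radius. At the true radius the slow rate $n^{-s/d}$ is exact. A radius that is too large by a suitable power of $n$ does better, and attains the minimax rate if and only if $s>d/4$. The best rate is $(\log n/n)^{1/3}$ when $s=d/4$ and $n^{-4s/(3d)}$ when $s<d/4$, even for data-dependent radii. The proof constructs a function that fits almost as much noise as the ball allows, yet stays close to the regression function because of cancellation in a Gaussian field.

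## 1 Introduction

Minimizing the training error under a smoothness constraint is one of the oldest methods of nonparametric learning. For a class of smoothness $s$ in dimension $d$, it attains the minimax rate $n^{-2s/(2s+d)}$ in the Donsker regime $s>d/2$. When $s<d/2$, the general theory of Birgé and Massart (1993) gives only $n^{-s/d}$. Entropy alone cannot decide whether this loss is real, so the question has to be settled class by class.

For Sobolev Hilbert spaces the question does not arise, since point evaluation already requires $s>d/2$. If derivatives are measured in $L^p$ with $p>2$, least squares makes sense as soon as $s>d/p$. We ask whether Sobolev regularization can be minimax optimal in the remaining range $d/p<s<d/2$.

### Our contributions

Theorem 3.3 gives matching upper and lower bounds on the risk of least squares over a ball of radius $R$, when the regression function lies in the unit ball. The entropy bound $Rn^{-s/d}$ grows with $R$. The actual risk first *decreases*, in proportion to $1/R$. This has the following consequences.

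- Least squares over the true class has risk of exact order $n^{-s/d}$, so it is suboptimal throughout the range.
- For $s>d/4$, an enlarged radius gives the minimax rate with no logarithmic loss. For $p<\infty$, so does the usual squared-norm penalty (Corollary 3.4).
- For $s\le d/4$, no radius up to $n^{s/d}$ gives the minimax rate, even one chosen by an oracle, and we find the best rate. For larger radii the fitted values are inconsistent.

These results hold in every dimension, for real $s$, and for every $p\in(d/s,\infty]$.

**Organization:** Section 2 discusses earlier work and Section 3 states the results. Section 4 describes the argument and its supporting lemmas. Section 5 proves the main theorem, and the appendices prove the corollary and the lemmas.

## 2 Related work

Constrained and penalized least squares in the Donsker regime are treated by van de Geer (2000) and Nemirovski (2000). The condition $s>d/2$ also appears in the recent entropy-based rates for Besov spaces of Schölpple et al. (2026).

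Outside this regime, Birgé and Massart (1993) constructed nonconvex classes on which least squares is suboptimal. Natural examples include support functions (Kur et al., 2020) and convex functions (Kur et al., 2024b). In contrast, Han (2021) showed that least squares remains optimal up to logarithms on classes with a set structure. Chatterjee (2014) and Prasadan and Neykov (2024) give variational descriptions of the risk, and Kur et al. (2023) trace suboptimality to bias. Two recent preprints study Lipschitz least squares (arXiv:2612.35456 and arXiv:2612.09358). The second proves its suboptimality in the supremum norm for $d\ge3$.

Our exponents have appeared before for a linear estimator. Green et al. (2021) showed that graph Laplacian smoothing, which corresponds to $s=1$, is minimax optimal for $d<4$. Up to logarithms, they obtained the upper bounds $n^{-1/3}$ for $d=4$ and $n^{-4/(3d)}$ for $d\ge5$. Their analysis is spectral. Our estimator is nonlinear, and our bounds are two-sided and cover all $s$ in the range.

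Three ingredients of the proof have precedents. Kur et al. (2024a) use the geometry of Banach norms to analyze noise fitting. Rakhlin and Zhai (2019), Buchholz (2022) and, for general $p$, Karhadkar et al. (2026) use Sobolev inequalities to show that errors at the training points cannot be confined to narrow spikes. Step 3 in Section 5 is a dual form of that argument. Lemma 4.4 avoids a logarithm by averaging the gaps of the design, as in Krieg and Sonnleitner (2024).

## 3 Setup and main result

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $K$ be the Bessel kernel, with Fourier coefficients $(1+4\pi^2|k|^2)^{-s/2}$, and write $Kv=K*v$. The Sobolev space $H^{s,p}$ consists of the functions $f=Kv$ with $v\in L^p$, with norm
$$\|f\|_{s,p}=\|(I-\Delta)^{s/2}f\|_p=\|v\|_p .$$
For integer $s$ and $1<p<\infty$, this is $W^{s,p}$ with an equivalent norm.

Given data $(x_i,y_i)_{i\le n}$ and $R\ge0$, let $\hat f_R$ be any solution of
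$$\min_{\|f\|_{s,p}\le R}\ \frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2 .$$

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ for the Lebesgue pairing and norms, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. The distance from $x\in\mathbb T^d$ to $0$ is $|x|$, and the design is $X=(x_1,\dots,x_n)$. We set $\delta=n^{-1/d}$ and let $q$ be the exponent conjugate to $p$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d,s,p$ and the density bounds below. Further dependence is shown by a subscript.

### 3.1 Assumptions on the space and the data

**Assumption 3.1 (Non-Donsker range).** We have $d/p<s<d/2$, where $p=\infty$ is allowed.

Thus $p>2$ and $1\le q<2$. Point evaluation is continuous, and $\hat f_R$ exists (Appendix A).

**Assumption 3.2 (Data distribution).** The $x_i$ are i.i.d. with a density bounded above and away from zero. The labels are $y_i=f^*(x_i)+\xi_i$, where $\|f^*\|_{s,p}\le1$ and the $\xi_i$ are i.i.d. $N(0,1)$, independent of $X$.

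Under this assumption, the excess risk of $f$ is comparable to $\|f-f^*\|_2^2$.

### 3.2 Main theorem

For $1\le R\le n^{s/d}$, put $t=Rn^{-s/d}$ and define
$$B(R)=\frac{n^{-s/d}}{R},\qquad V(R)=\begin{cases}t^{d/(2s)},& s>d/4,\\ t^2\log(e/t),& s=d/4,\\ t^2,& s<d/4.\end{cases}$$
The function $B$ decreases and $V$ increases. For large $n$ they cross at a radius $R_*$, and $R_*\to\infty$. Their common value there is
$$r_n=B(R_*)\asymp\begin{cases}n^{-2s/(2s+d)},& s>d/4,\\ (\log n/n)^{1/3},& s=d/4,\\ n^{-4s/(3d)},& s<d/4.\end{cases}$$

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold.*

1. *For all sufficiently large $n$ and all $1\le R\le n^{s/d}$,*
$$\sup_{\|f^*\|_{s,p}\le1}\mathbb E\|\hat f_R-f^*\|_2^2\asymp B(R)+V(R).$$
2. *Let $\epsilon\in(0,1)$ and $n\ge n_0(\epsilon)$. There is $f^*$ in the unit ball such that, with probability at least $1-\epsilon$,*
$$\inf_{0\le R\le n^{s/d}}\|\hat f_R-f^*\|_2^2\ge c_\epsilon r_n\qquad\text{and}\qquad\inf_{R\ge n^{s/d}}\|\hat f_R-f^*\|_n^2\ge c_\epsilon .$$

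The minimax risk over the unit ball is of order $n^{-2s/(2s+d)}$ (see Yang and Barron, 1999; Nemirovski, 2000). This matches $r_n$ exactly when $s>d/4$.

Part 2 covers data-dependent radii. It also covers every nondecreasing penalty on $\|f\|_{s,p}$, because a penalized solution is a constrained solution at its own radius. Conversely, the most common penalty attains the rate $r_n$.

**Corollary 3.4.** *Suppose also that $p<\infty$, and let $\tilde f$ minimize $\|y-f\|_n^2+r_n\|f\|_{s,p}^2$. For $n\ge n_0(\epsilon)$, with probability at least $1-\epsilon$,*
$$\|\tilde f-f^*\|_2^2\le C_\epsilon r_n .$$

## 4 Proof overview and supporting results

The argument has three parts.

1. Split the noise into a smooth function and a short-range random field. The $L^q$ norm of the field measures how much of it the ball can fit.
2. Construct a competitor that fits almost this much of the field and stays close to $f^*$.
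3. Compare $\hat f_R$ with the competitor. Splitting the noise at the same scale for both gives the upper bound. Changing the splitting for $\hat f_R$ gives the lower bounds.

### 4.1 Splitting the noise

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $|x|\le1/2$ and to $0$ on $|x|\ge1$. For $0<\ell\le1/4$, set
$$K_\ell=K\,\chi(\cdot/\ell),\qquad \varphi_\ell=(I-\Delta)^{s/2}(K-K_\ell),$$
$$J_\ell=\frac1n\sum_i\xi_iK_\ell(\cdot-x_i),\qquad \eta_\ell=\frac1n\sum_i\xi_i\varphi_\ell(\cdot-x_i).$$
All scales below lie in $(0,1/4]$, and $n$ is sufficiently large.

**Lemma 4.1.** *For $v\in L^p$,*
$$\langle\xi,Kv\rangle_n=\langle J_\ell,v\rangle+\langle\eta_\ell,Kv\rangle .$$
*Moreover, $\mathbb E\langle\eta_\ell,\eta_{\ell'}\rangle\lesssim n^{-1}\max(\ell,\ell')^{-d}$.*

For a random field $F$, write $M(F)=(\mathbb E\|F\|_q^q)^{1/q}$. Set $N_\ell=\|J_\ell\|_q$ and $M_\ell=M(J_\ell)$.

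**Lemma 4.2.** *Let $g$ be a deterministic function with $\|g\|_\infty\le1$.*

1. *For all $\tau>0$, $\ \mathbb P\big(|\|J_\ell+g\|_q-M(J_\ell+g)|>\tau\big)\le Ce^{-cn\tau^2}$.*
2. *If $\ell\ge\delta$, then $M_\ell\asymp\delta^s$. If $\ell\le\delta$, then $M_\ell\lesssim\delta^s(\ell/\delta)^{s-d/p}$.*
3. *If $\delta\le\ell\le h/4$, then $M_h-M_\ell\gtrsim\delta^s(\delta/\ell)^{d-2s}$.*
4. *If $h\ge\delta\log^2n$, then $M(J_h+g)-M_h\lesssim\delta^{-s}\|g\|_\infty^2+n^{-1}$.*

### 4.2 An explicit competitor

The function in the unit ball of $L^p$ that is best aligned with $J_h$ is
$$z_h=\operatorname{sign}(J_h)\,(|J_h|/N_h)^{q-1},\qquad\text{for which}\quad \langle J_h,z_h\rangle=N_h .$$
Its sign oscillates, which makes $Kz_h$ small. The amount of cancellation is governed by
$$S(H)=1+\int_1^Hr^{4s-d-1}\,dr ,$$
and this integral is the source of the threshold $d/4$.

To a radius $R\in[1,\delta^{-s}]$ we associate the scale $h(R)=B(R)^{1/(2s)}\in[\delta,\delta^{1/2}]$. With $h=h(R)$ and $H=h/\delta$, we have $R\delta^s=H^{-2s}$. Direct calculation gives
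$$V(R)\asymp R^2\delta^{2s}S(H)\gtrsim\max(R^2\delta^{2s},H^{-d}),\tag{1}$$
$$\frac R{\sqrt n}=h^{(d-2s)^2/(2d)}\,B(R)^{\frac12-\frac sd}\,(H^{-d})^{\frac12+\frac sd}=o\big(B(R)+V(R)\big),\tag{2}$$
uniformly in $R$.

**Lemma 4.3.**

1. *For $h\ge\delta$, $\ \mathbb E\|Kz_h\|_2^2+\mathbb E\|Kz_h\|_n^2\lesssim\delta^{2s}S(h/\delta)$.*
2. *Let $R_0\in[1,\delta^{-s}]$ and $h=h(R_0)$. There is a random $v_0$ with $\|v_0\|_p\le R_0$ such that $u_0=Kv_0-f^*$ and $\Gamma=R_0N_h-\langle J_h,v_0\rangle\ge0$ satisfy*
$$\mathbb E\|u_0\|_2^2+\mathbb E\|u_0\|_n^2\lesssim V(R_0),\qquad \mathbb E\,\Gamma\lesssim B(R_0).$$

Part 2 explains why a large radius helps. Adding $f^*$ to a noise-fitting function of norm $R_0$ moves it almost tangentially to the sphere. This uses only $O(1/R_0)$ of the available norm, so the estimator gains little by discarding the signal.

### 4.3 Empirical and population norms

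**Lemma 4.4.** *There is a random variable $\Theta=\Theta(X)$ with $\mathbb E\Theta^2\lesssim\delta^{2s}$ such that, for all $f\in H^{s,p}$,*
$$\|f\|_2\lesssim\|f\|_n+\Theta\|f\|_{s,p},\qquad\|f\|_n\lesssim\|f\|_2+\Theta\|f\|_{s,p}.$$

## 5 Proof of the main theorem

Write $f^*=Kv^*$, $\hat f_R=K\hat v$ and $w=\hat f_R-f^*$. If $\|f^*+u\|_{s,p}\le R$, first-order optimality gives $\langle\xi-w,u-w\rangle_n\le0$. Therefore
$$\langle\xi,u-w\rangle_n\le\langle w,u\rangle_n-\|w\|_n^2\le\tfrac14\|u\|_n^2.\tag{3}$$

Fix $R_0\in[1,\delta^{-s}]$, and put $h=h(R_0)$, $H=h/\delta$, $B_0=B(R_0)$ and $V_0=V(R_0)$. Take $v_0,u_0,\Gamma$ from Lemma 4.3, and let
$$U=\|u_0\|_2+\|u_0\|_n+R_0\big(\|Kz_h\|_2+\|Kz_h\|_n\big).$$
Lemmas 4.1 and 4.3 and (1) give
$$\mathbb EU^2+\mathbb E\|\eta_h\|_2^2\lesssim V_0,\qquad\mathbb E\,\Gamma\lesssim B_0.\tag{4}$$

For $R\ge R_0$, the function $u=u_0+(R-R_0)Kz_h$ is admissible in (3). Both $\|u\|_2$ and $\|u\|_n$ are at most $(R/R_0)U$. Apply Lemma 4.1 to $u$ at scale $h$, and to $w$ at an arbitrary scale $\ell$:
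$$\langle\xi,u\rangle_n=\langle\eta_h,u\rangle+RN_h-\Gamma-\langle J_h,v^*\rangle,$$
$$\langle\xi,w\rangle_n\le\langle\eta_\ell,w\rangle+RN_\ell-\langle J_\ell,v^*\rangle.$$
Substituting into (3) shows that, for all $R\ge R_0$,
$$\|w\|_n^2+R(N_h-N_\ell)\le\langle\eta_\ell,w\rangle+\frac R{R_0}U\big(\|w\|_n+\|\eta_h\|_2\big)+\Gamma+\langle J_h-J_\ell,v^*\rangle.\tag{5}$$

**Step 1: the upper bound.** Take $R=R_0$ and $\ell=h$ in (5):
$$\|w\|_n^2\le\|\eta_h\|_2\|w\|_2+U\big(\|w\|_n+\|\eta_h\|_2\big)+\Gamma .$$
Since $\|w\|_{s,p}\le2R_0$, Lemma 4.4 gives $\|w\|_2\lesssim\|w\|_n+R_0\Theta$. By Young's inequality,
$$\|w\|_2^2\lesssim\|\eta_h\|_2^2+U^2+\Gamma+R_0^2\Theta^2 .$$
By (1) and (4), the right side has expectation $O(B_0+V_0)$.

For the lower bounds, fix $\epsilon\in(0,1)$. Steps 2–4 use fewer than twenty events. Each comes from Markov's inequality or Lemma 4.2(1), and we choose its constant so that it fails with probability at most $\epsilon/20$. These events may depend on $R_0$ and $f^*$, but not on $R$ or on the choice of minimizer. We work on their intersection.

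**Step 2: small radii.** *There is $\kappa=\kappa(\epsilon)\in(0,1)$ with the following property. If $R_0\le\kappa R_*$, then for a suitable $f^*$ we have $\|w\|_2^2\gtrsim B_0$ for all $R\le R_0$.*

Let $\tau\in(0,1)$ be a small constant. Take $v^*(x)=\cos(2\pi kx^{(1)})$, where $x^{(1)}$ is the first coordinate. Then $f^*=av^*$ with $a=(1+4\pi^2k^2)^{-s/2}$. Choose the integer $k$ so that
$$c\tau B_0\le a^2\le\tau B_0/32,$$
and put $g=\tau B_0v^*$.

Suppose that $\|w\|_2\le a/4$ for some $R\le R_0$. Then $\|\hat f_R\|_2\le a$ and
$$\langle g,\hat v\rangle=\frac{\tau B_0}{a}\langle v^*,\hat f_R\rangle\ge\frac{\tau B_0}4 .$$
Use the competitor $f'=RKz_h$. By (3), $\langle\xi,f'-\hat f_R\rangle_n\le U^2+a^2$. On the other hand, Lemma 4.1 and Hölder's inequality give
$$\langle\xi,f'-\hat f_R\rangle_n\ge RN_h-R\|J_h+g\|_q+\langle g,\hat v\rangle-\|\eta_h\|_2(U+a).$$
Hence
$$\frac{\tau B_0}4\le R_0\big(\|J_h+g\|_q-N_h\big)_++2\big(a^2+U^2+\|\eta_h\|_2^2\big).\tag{6}$$

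Since $B(R_*)=V(R_*)\ge R_*^2\delta^{2s}$, we have $R_*\le\delta^{-s/3}$, and so $H\ge\delta^{-1/3}$. Thus Lemma 4.2(4) applies. Together with Lemma 4.2(1) and (2), it bounds the first term on the right of (6) by
$$C\tau^2B_0+C_\epsilon R_0/\sqrt n=(C\tau^2+o(1))B_0 .$$
Also $V_0\le V(R_*)=B(R_*)\le\kappa B_0$, so $U^2+\|\eta_h\|_2^2\le C_\epsilon\kappa B_0$ by (4).

Choose $\tau$ with $C\tau\le1/16$, then $\kappa$ small, then $n$ large. The right side of (6) is then at most $3\tau B_0/16$, a contradiction. Therefore $\|w\|_2^2>a^2/16\gtrsim B_0$.

**Step 3: noise fitted at the scale of the design.** *For every $f^*$ in the unit ball and all $R\ge2$, we have $\|w\|_n\gtrsim_\epsilon\min(1,R\delta^s)$. If also $R\le\delta^{-s}$, then $\|w\|_2\gtrsim_\epsilon R\delta^s$.*

Let $z=z_{A\delta}$ for a constant $A\ge1$. Lemma 4.1 gives $\langle\xi,Kz\rangle_n=N_{A\delta}+\langle\eta_{A\delta},Kz\rangle$. By Lemma 4.2, $N_{A\delta}\ge c\delta^s$ with $c$ independent of $A$. By Lemmas 4.1 and 4.3,
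$$\mathbb E|\langle\eta_{A\delta},Kz\rangle|\lesssim\delta^s\big(A^{-d}S(A)\big)^{1/2}.$$
Since $s<d/2$, we have $A^{-d}S(A)\to0$ as $A\to\infty$. For large $A=A(\epsilon)$, it follows that
$$\langle\xi,Kz\rangle_n\gtrsim\delta^s,\qquad\|Kz\|_n\lesssim_\epsilon\delta^s .$$

Apply (3) to $u=\theta\min(R,\delta^{-s})Kz$, which is admissible for $0<\theta\le1/2$. For small $\theta=\theta(\epsilon)$, we obtain
$$\langle\xi,w\rangle_n\ge\langle\xi,u\rangle_n-\tfrac14\|u\|_n^2\ge c_\epsilon\min(1,R\delta^s).\tag{7}$$
The first claim follows because $\|\xi\|_n\lesssim_\epsilon1$.

For the second claim, split the noise at scale $\ell=b\delta$ with $b<1$. Lemmas 4.1 and 4.2(2) give
$$\langle\xi,w\rangle_n\le\|\eta_\ell\|_2\|w\|_2+2RN_\ell\le C_\epsilon\big(b^{-d/2}\|w\|_2+b^{s-d/p}R\delta^s\big).$$
For small $b=b(\epsilon)$, the last term is at most half the lower bound in (7). This proves the claim.

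**Step 4: noise fitted at intermediate scales.** *If $R_0\ge\kappa R_*$, then for every $f^*$ in the unit ball we have $\|w\|_2^2\gtrsim_\epsilon V_0$ for all $R\in[R_0,\delta^{-s}]$.*

For large $n$ we have $R_0\ge2$. If $s<d/4$, or if $H$ is bounded by a constant depending on $\epsilon$, then $V_0\lesssim_\epsilon R_0^2\delta^{2s}$ and Step 3 suffices. So assume that $s\ge d/4$ and that $H$ is large.

We may also assume $\|w\|_2^2\le V_0$. By Lemma 4.4 and Step 3,
$$\|w\|_n\lesssim\|w\|_2+R\Theta\lesssim_\epsilon\|w\|_2 ,$$
so $U\|w\|_n\le C_\epsilon V_0$. Multiply (5) by $R_0/R$ and apply Lemma 4.2(3). For $\delta\le\ell\le h/4$, this gives
$$cH^{-d}(h/\ell)^{d-2s}\le\frac{R_0}R\langle\eta_\ell,w\rangle+C_\epsilon V_0+Z_\ell,\tag{8}$$
where
$$Z_\ell=U\|\eta_h\|_2+\Gamma+|\langle J_h-J_\ell,v^*\rangle|+R_0|N_h-M_h|+R_0|N_\ell-M_\ell| .$$
We have $\mathbb E\langle J_\ell,v^*\rangle^2\le\|K_\ell*v^*\|_\infty^2/n\lesssim1/n$. The condition $R_0\ge\kappa R_*$ implies $B_0\le\kappa^{-3}V_0$. Hence (2), (4) and Lemma 4.2(1) give $\mathbb EZ_\ell\lesssim_\epsilon V_0$, uniformly in $\ell$.

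*Case $s>d/4$.* Here $V_0=H^{-d}$. Take $\ell=h/A'$ for a sufficiently large constant $A'=A'(\epsilon)$. Then (8) yields $V_0\le\|\eta_\ell\|_2\|w\|_2$. Lemma 4.1 gives $\|\eta_\ell\|_2^2\lesssim_\epsilon V_0$, and the claim follows.

*Case $s=d/4$.* Use the scales $\ell_j=2^j\delta$ with $1\le2^j\le\sqrt H$. There are $L\asymp\log H$ of them, and $V_0\asymp LH^{-d}$. Multiply (8) at scale $\ell_j$ by $a_j=(\ell_j/h)^{d/2}$ and sum. We have $\sum_ja_j\lesssim H^{-d/4}$, so one application of Markov's inequality to $\sum_ja_jZ_{\ell_j}$ gives
$$cV_0\le\Big\|\sum_ja_j\eta_{\ell_j}\Big\|_2\|w\|_2+C_\epsilon H^{-d/4}V_0 .$$
The last term is absorbed for large $H$. By Lemma 4.1,
$$\mathbb E\Big\|\sum_ja_j\eta_{\ell_j}\Big\|_2^2\lesssim H^{-d}\sum_{j,j'}2^{-d|j-j'|/2}\lesssim V_0,$$
and the claim follows again.

**Step 5: conclusion.** Take $\epsilon=1/2$ and $R_0=R$. If $R\le\kappa R_*$, then $V(R)\le B(R)$ and Step 2 applies. Otherwise $B(R)\lesssim V(R)$ and Step 4 applies. With Step 1, this proves part 1.

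For part 2, take $R_0=\kappa R_*$, so that $B_0\asymp_\epsilon V_0\asymp_\epsilon r_n$. Let $f^*$ be the function from Step 2. Step 2 covers $R\le R_0$, Step 4 covers $R_0\le R\le\delta^{-s}$, and Step 3 covers $R\ge\delta^{-s}$. ∎

## 6 Conclusion

For the Sobolev balls studied here, the Donsker threshold $s=d/2$ marks where least squares at the true radius stops being optimal. Tuned least squares remains optimal for all $s>d/4$, provided that the radius is polynomially larger than the norm of the regression function.

Several questions remain. Equivalent norms define different estimators, and our proof uses the explicit dual of the Bessel potential norm. It therefore does not cover constraints on the full tensor of derivatives or on a Hölder seminorm. We also use Gaussian noise and a domain without boundary, and we do not treat the endpoint $s=d/2$. For $R>n^{s/d}$, our lower bound concerns only the fitted values.

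## Appendix A. Background on Sobolev spaces and Gaussian variables

**The Bessel kernel** (Aronszajn and Smith, 1961; Stein, 1970, Chapter V). The kernel $K$ is the periodization of the exponentially decaying Bessel kernel on $\mathbb R^d$. It is even and smooth away from $0$. For $0<s<d$ and integers $m\ge1$,
$$K(x)\asymp|x|^{s-d},\qquad|D^mK(x)|\lesssim_m|x|^{s-d-m}.\tag{9}$$
The convolution $K*K$ is the Bessel kernel of order $2s<d$.

The condition $s>d/p$ is equivalent to $(d-s)q<d$, that is, to $K\in L^q$. Hence $Kv$ is continuous and $\|Kv\|_\infty\lesssim\|v\|_p$. Weak-* compactness of the balls of $L^p$ then gives the existence of $\hat f_R$.

**Uniform smoothness** (see Ball et al., 1994). If $2\le p<\infty$, $\|z\|_p=1$, $\rho\ge0$ and $b\in L^p$, then
$$\|\rho z+b\|_p^2\le\rho^2+2\rho\big\langle|z|^{p-1}\operatorname{sign}z,\,b\big\rangle+(p-1)\|b\|_p^2.\tag{10}$$
For $z=z_h$, we have $|z|^{p-1}\operatorname{sign}z=J_h/N_h$.

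**Gebelein's inequality** (Gebelein, 1941). Let $(G,G')$ be jointly Gaussian with correlation $\varrho$. If $F(G)$ and $\tilde F(G')$ are centered and square integrable, then
$$|\mathbb E F(G)\tilde F(G')|\le|\varrho|\,\big(\mathbb EF(G)^2\;\mathbb E\tilde F(G')^2\big)^{1/2}.\tag{11}$$

## Appendix B. Proof of Corollary 3.4

Put $\lambda=r_n$, $h=h(R_*)$, $N=N_h$, $\tilde f=K\tilde v$ and $w=\tilde f-f^*$. Let $v'=v^*+(N/\lambda)z_h$ and $u=(N/\lambda)Kz_h$. Hölder's inequality and (10) give, respectively,
$$2\langle J_h,\tilde v\rangle-\lambda\|\tilde v\|_p^2\le\frac{N^2}\lambda-\lambda\Big(\|\tilde v\|_p-\frac N\lambda\Big)^2,$$
$$2\langle J_h,v'\rangle-\lambda\|v'\|_p^2\ge\frac{N^2}\lambda-(p-1)\lambda .$$
Compare the penalized objective at $\tilde f$ and at $Kv'$, using Lemma 4.1:
$$\|w\|_n^2+\lambda\big(\|\tilde v\|_p-N/\lambda\big)^2\le\|u\|_n^2+2\langle\eta_h,w-u\rangle+(p-1)\lambda .$$

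Since $\delta^{2s}/\lambda=R_*\delta^s\to0$, we have $\Theta^2\le\lambda$ with probability tending to one. On this event, Lemma 4.4 and Young's inequality give
$$\|w\|_2^2\lesssim\|u\|_n^2+\|u\|_2^2+\|\eta_h\|_2^2+\lambda+\Theta^2(1+N/\lambda)^2 .$$
Now $\mathbb EN/\lambda\lesssim R_*$ by Lemma 4.2. By Lemmas 4.1, 4.3 and 4.4, (1) and Markov's inequality, the right side is at most $C_\epsilon(\lambda+V(R_*))=2C_\epsilon r_n$ with probability at least $1-\epsilon/2$. ∎

## Appendix C. Proofs from Section 4

Given $X$, the field $J_\ell$ is centered Gaussian with pointwise variance
$$\sigma_\ell(x)^2=n^{-2}\sum_iK_\ell(x-x_i)^2 .$$

Let $\delta D(x)$ be the distance from $x$ to the nearest sample point, where we allow up to two specified indices to be omitted. The lower bound on the density gives $\mathbb P(D(x)>r)\le e^{-cr^d}$. So every moment of $D(x)$ is bounded uniformly in $x$ and $n$. By (9),
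$$\sigma_\ell(x)\gtrsim\delta^s(1+D(x))^{s-d}\quad\text{whenever }\delta D(x)\le\ell/2.\tag{12}$$

### C.1 Properties of the noise splitting

*Proof of Lemma 4.1.* We have $Kv=K_\ell*v+\varphi_\ell*Kv$, and both kernels are even. Evaluating at $x_i$, multiplying by $\xi_i/n$ and summing gives the identity.

By (9), $\|K_\ell\|_1\lesssim\ell^s$ and $\|D^m(K-K_\ell)\|_1\lesssim_m\ell^{s-m}$ for integers $m>s$. The first estimate shows that
$$\hat\varphi_\ell(k)=1-(1+4\pi^2|k|^2)^{s/2}\hat K_\ell(k)$$
is bounded for $|k|\le1/\ell$. The second gives $|\hat\varphi_\ell(k)|\lesssim_m(\ell|k|)^{s-m}$ for $|k|>1/\ell$. Hence $|\hat\varphi_\ell(k)|\lesssim(1+\ell|k|)^{-d-1}$. By Parseval's identity,
$$\mathbb E\langle\eta_\ell,\eta_{\ell'}\rangle=n^{-1}\langle\varphi_\ell,\varphi_{\ell'}\rangle\lesssim n^{-1}\max(\ell,\ell')^{-d}.\qquad∎$$

*Proof of Lemma 4.2.* **Part 1.** Let $F=\|J_\ell+g\|_q$. Replacing $(x_i,\xi_i)$ by $(x_i',\xi_i')$ changes $F$ by at most $(|\xi_i|+|\xi_i'|)\|K\|_q/n$. The Doob martingale differences of $F$ are therefore bounded by $C(1+|\xi_i|)/n$, so they are conditionally sub-Gaussian with variance proxy $C/n^2$. Thus $F-\mathbb EF$ is sub-Gaussian with variance proxy $C/n$. Since $q\le2$, we also have $|(\mathbb EF^q)^{1/q}-\mathbb EF|\lesssim n^{-1/2}$, and the claim follows.

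**Part 2.** We have $M_\ell^q=c_q\int\mathbb E\sigma_\ell^q$, where $c_q$ is the $q$-th absolute moment of $N(0,1)$. For $\ell\le\delta$, the inequality $q\le2$ gives
$$\mathbb E\sigma_\ell(x)^q\lesssim n^{1-q}\|K_\ell\|_q^q\lesssim\delta^{sq}(\ell/\delta)^{q(s-d/p)} .$$
For $\ell\ge\delta$, the points within distance $\delta$ of $x$ contribute $O(\delta^{sq})$ in the same way. The other points contribute at most
$$Cn^{-1}\int_{|y|>\delta}|y|^{2s-2d}\,dy\lesssim\delta^{2s}$$
to the expectation of $\sigma_\ell(x)^2$. By Jensen's inequality, $\mathbb E\sigma_\ell(x)^q\lesssim\delta^{sq}$. The matching lower bound follows from (12), because $D(x)\le1/2$ with probability at least $c$.

**Part 3.** On $|y|\le2\ell$ we have $K_h(y)=K(y)$, and $K_\ell$ vanishes for $|y|\ge\ell$. Hence
$$\sigma_h(x)^2-\sigma_\ell(x)^2\ge cn^{-2}\ell^{2s-2d}\,\#\{i:\ell<|x-x_i|\le2\ell\}.$$
The count is binomial with mean of order $n\ell^d\ge1$. By the Paley–Zygmund inequality, with probability at least some $c_0>0$, the difference is at least $T=c\delta^{2s}(\delta/\ell)^{d-2s}$. By the proof of part 2, $\sigma_\ell(x)\le C\delta^s$ except with probability $c_0/2$.

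When both events occur, $\sigma_h^q-\sigma_\ell^q\gtrsim T\delta^{s(q-2)}$. Since $\sigma_h\ge\sigma_\ell$ always, we get $M_h^q-M_\ell^q\gtrsim T\delta^{s(q-2)}$. The claim follows from $M_h^q-M_\ell^q\le qM_h^{q-1}(M_h-M_\ell)$.

**Part 4.** Let $G\sim N(0,1)$. The function $u\mapsto\mathbb E|G+u|^q$ is even and has bounded second derivative. So for $\sigma>0$,
$$\mathbb E|\sigma G+u|^q-\mathbb E|\sigma G|^q\lesssim\sigma^{q-2}u^2 .$$
For every $\sigma\ge0$, the same difference is at most $|u|^q$, because $\frac12(|a+u|^q+|a-u|^q)\le|a|^q+|u|^q$.

Use the first bound and (12) when $\delta D(x)\le h/2$. Use the second on the complement, which has probability at most $e^{-c\log^2n}$. This gives
$$M(J_h+g)^q-M_h^q\lesssim\delta^{s(q-2)}\|g\|_\infty^2+e^{-c\log^2n}.$$
By convexity, the left side is at least $qM_h^{q-1}(M(J_h+g)-M_h)$. Part 2 completes the proof. ∎

### C.2 Cancellation and the competitor

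**Lemma C.1.** *Let $h\ge\delta$. Let $a(x)$ be a measurable function of $(x,X,J_h(x))$ such that, for almost every $x$,*
$$\mathbb E[a(x)\mid X]=0,\qquad\mathbb E[a(x)^2\mid X]\lesssim(\sigma_h(x)/\delta^s)^{2(q-1)}.$$
*Then $\mathbb E\|Ka\|_2^2+\mathbb E\|Ka\|_n^2\lesssim\delta^{2s}S(h/\delta)$.*

*Proof.* Write $H=h/\delta$, $\sigma=\sigma_h$ and $k_i(x)=K_h(x-x_i)/n$. Set
$$A_i=(\sigma/\delta^s)^{q-1}\,k_i/\sigma .$$
Where $\sigma=0$ we have $a=0$, and we set $A_i=0$. Given $X$, the correlation of $J_h(x)$ and $J_h(x')$ is $\sum_ik_i(x)k_i(x')/(\sigma(x)\sigma(x'))$. Thus (11) gives
$$\big|\mathbb E[a(x)a(x')\mid X]\big|\lesssim\sum_iA_i(x)A_i(x').$$
Since $K\ge0$, it follows that
$$\mathbb E[(Ka)(y)^2\mid X]\lesssim\sum_i(KA_i)(y)^2.\tag{13}$$
Fubini's theorem applies because $\sigma^{q-1}\in L^p$. By exchangeability, it suffices to bound the expectation of (13) when $y$ is deterministic and when $y=x_1$.

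Let $\gamma=(d-s)(q-1)$. The inequality $(d-s)q<d$ says that $\gamma<s$. Define
$$b(x)=\begin{cases}(|x|/\delta)^{-\gamma},&|x|\le\delta,\\(|x|/\delta)^{s-d},&\delta<|x|\le h,\\0,&|x|>h.\end{cases}$$
Fix $i$, and compute $D(x)$ with the indices $1$ and $i$ omitted. We claim that
$$A_i(x)\lesssim(1+D(x))^d\,b(x-x_i).\tag{14}$$

Put $r=|x-x_i|/\delta$. We may assume $r\le H$. Since $\sigma\ge k_i$ and $q<2$, we always have $A_i\lesssim r^{-\gamma}$. This proves (14) when $r\le\max(1,2D(x))$. Otherwise $D(x)<H/2$, and (12) gives
$$A_i(x)\lesssim(1+D(x))^{(d-s)(2-q)}r^{s-d},$$
which also implies (14).

The field $D$ is independent of $(x_1,x_i)$ and has bounded moments. Minkowski's integral inequality therefore gives
$$\mathbb E[(KA_i)(y)^2\mid x_1,x_i]\lesssim(Kb)(y-x_i)^2 .$$
Summing over $i$ and using the upper bound on the density, we obtain in both cases
$$\mathbb E(Ka)(y)^2\lesssim(Kb)(0)^2+n\|Kb\|_2^2 .$$

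The first term is $O(\delta^{2s})$, because
$$(Kb)(0)\lesssim\delta^s\Big(\int_0^1r^{s-\gamma-1}dr+\int_1^\infty r^{2s-d-1}dr\Big)\lesssim\delta^s .$$
For the second, (9) applied to $K*K$ and symmetry give
$$\|Kb\|_2^2\lesssim\iint_{|x|\le|x'|\le h}b(x)\,b(x')\,|x-x'|^{2s-d}\,dx\,dx' .$$
On this region, $b(x)\le b(x')(|x'|/|x|)^{d-s}$. Splitting at $|x|=|x'|/2$ shows that the integral of $b(x)|x-x'|^{2s-d}$ over $|x|\le|x'|$ is $O(b(x')|x'|^{2s})$. Hence
$$n\|Kb\|_2^2\lesssim n\int b(x)^2|x|^{2s}\,dx\lesssim\delta^{2s}\Big(1+\int_1^Hr^{4s-d-1}dr\Big).\qquad∎$$

*Proof of Lemma 4.3.* **Part 1.** Apply Lemma C.1 to $a=\operatorname{sign}(J_h)(|J_h|/\delta^s)^{q-1}$. On the event $N_h\ge M_h/2$, we have $|Kz_h|\lesssim|Ka|$ pointwise. By Lemma 4.2, the complement has probability at most $C\exp(-cn^{1-2s/d})\lesssim\delta^{2s}$. There we use $\|Kz_h\|_\infty\lesssim1$.

**Part 2.** Write $f^*=Kv^*$. If $R_0$ is bounded by a constant, take $v_0=v^*$. Then $u_0=0$ and $\mathbb E\,\Gamma\le2R_0\mathbb EN_h\lesssim B(R_0)$. So we may assume $R_0\ge2\sqrt p$ when $p<\infty$, and $R_0\ge2$ when $p=\infty$.

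*Case $p<\infty$.* Let $\beta=\langle J_h,v^*\rangle/N_h\in[-1,1]$ and $\rho=\sqrt{R_0^2-4(p-1)}$. Set
$$v_0=\rho z_h+(v^*-\beta z_h).$$
The second summand has norm at most $2$ and is annihilated by $J_h$. By (10), $\|v_0\|_p\le R_0$. Moreover,
$$\Gamma=(R_0-\rho)N_h\le4(p-1)N_h/R_0,\qquad u_0=(\rho-\beta)Kz_h,$$
and $|\rho-\beta|\le2R_0$. Both claims follow from part 1, Lemma 4.2(2) and (1).

*Case $p=\infty$.* Let $\Phi$ be the standard normal distribution function, and put
$$\alpha(x)=\Phi^{-1}\Big(\frac12+\frac{v^*(x)}{2R_0}\Big),\qquad\text{so that}\quad|\alpha|\lesssim1/R_0 .$$
Set $v_0=R_0\operatorname{sign}(J_h+\alpha\sigma_h)$ where $\sigma_h>0$, and $v_0=v^*$ elsewhere. Then $\|v_0\|_\infty\le R_0$ and $\mathbb E[v_0\mid X]=v^*$. Lemma C.1 with $a=(v_0-v^*)/R_0$, together with (1), gives the bound on $u_0$.

The signs of $J_h$ and $J_h+\alpha\sigma_h$ differ only where $|J_h|\le|\alpha|\sigma_h$. Therefore
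$$\mathbb E\,\Gamma\le2R_0\,\mathbb E\int|J_h|\,\mathbf 1\{|J_h|\le|\alpha|\sigma_h\}\lesssim R_0\int\alpha^2\,\mathbb E\sigma_h\lesssim\frac{\delta^s}{R_0}.\qquad∎$$

### C.3 The sampling inequality

*Proof of Lemma 4.4.* Identify $\mathbb T^d$ with $[0,1)^d$, and let $\mu$ be the law of $x_1$. Call a dyadic cube $Q$ *good* if every polynomial $P$ of degree less than $d$ satisfies
$$\frac12\int_QP^2\,d\mu\le\frac1n\sum_{x_i\in Q}P(x_i)^2\le2\int_QP^2\,d\mu .$$
An orthonormal basis of these polynomials in $L^2(Q,\mu)$ is bounded by $C|Q|^{-1/2}$. Bernstein's inequality, applied to the entries of the Gram matrix, shows that $Q$ fails to be good with probability at most $Ce^{-cn|Q|}$.

If the unit cube is not good, set $\Theta=1$. Both inequalities then follow from $\|f\|_\infty\lesssim\|f\|_{s,p}$, and this event contributes $O(e^{-cn})$ to $\mathbb E\Theta^2$.

Otherwise, start from the unit cube and split a cube whenever all its children are good. Every good cube contains a sample point, so this ends in a finite partition into good cubes. Let $L(x)$ be the side of the cell containing $x$. If $L(x)=\ell$, then some child of the dyadic cube of side $\ell$ containing $x$ is not good. Hence $\mathbb P(L(x)=\ell)\le Ce^{-cn\ell^d}$, and the moment of $L(x)$ of any order $m>0$ is $O_m(\delta^m)$. Define
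$$\Theta=\|L^s\|_\nu,\qquad\text{where}\quad\frac1\nu=\frac12-\frac1p .$$
Jensen's inequality gives $\mathbb E\Theta^2\lesssim\delta^{2s}$.

Fix $r\in(d/s,p)$. For $f=Kv$, let $\mathcal M_rv=(\mathcal M|v|^r)^{1/r}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The maximal theorem gives $\|\mathcal M_rv\|_p\lesssim\|v\|_p$. We claim that each cell $Q$ of side $\ell$ has a polynomial $P_Q$ of degree less than $d$ with
$$e_Q:=\sup_Q|f-P_Q|\lesssim\ell^s\inf_Q\mathcal M_rv.\tag{15}$$

To see this, split $v$ at distance $2\sqrt d\,\ell$ from the center $x_Q$. By Hölder's inequality, (9) and $s>d/r$, the near part contributes at most the right side of (15) on $Q$. For the far part, replace $K(\cdot-y)$ by its Taylor polynomial of degree $d-1$ at $x_Q$. The remainder on $Q$ is $O(\ell^d|y-x_Q|^{s-2d})$. Integrating against $|v(y)|$ over dyadic annuli gives the same bound, since $s<d$. This proves (15).

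On a good cube, the Lebesgue and empirical norms of $P_Q$ are comparable, and $n^{-1}\#\{i:x_i\in Q\}\lesssim|Q|$. By the triangle inequality,
$$\int_Qf^2\lesssim\frac1n\sum_{x_i\in Q}f(x_i)^2+|Q|e_Q^2,\qquad\frac1n\sum_{x_i\in Q}f(x_i)^2\lesssim\int_Qf^2+|Q|e_Q^2 .$$
Sum over the cells. By (15) and Hölder's inequality,
$$\sum_Q|Q|e_Q^2\lesssim\int L^{2s}(\mathcal M_rv)^2\lesssim\Theta^2\|v\|_p^2 ,$$
which proves both inequalities. ∎
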